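\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\ord}{ord}
\title{Reed--Solomon Repair Just beyond the Quadratic Transition:\\
Exact Extension Degrees from Large Finite Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $3\le k<d<n$, let $L_q(n,k,d)$ be the least extension degree over
$\F_q$ of an $(n,k)$ Reed--Solomon code in which any $d$ helpers can
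linearly repair any other coordinate at the cut-set bound. Put
$s=d-k+1$, and write $Q_s(n)$ for the least product of $n$ pairwise
coprime integers not smaller than $s$. Li showed that the formula
$sQ_s(n)$ first fails at $n=(1+o(1))d^2$ and left the minimum beyond
that length open. For all large $d$, we prove a lower bound that is
asymptotically sharp on an initial part of this region: there is a
small absolute constant $c>0$ such that
$\log L_q(n,k,d)=(2+o(1))d\sqrt n\log d$ for
$(d+1)^2\le n\le(1+c)^2d^2$, uniformly in $q$ and $k$.
Finite planes attain the bound exactly. If $d+1$ is a large prime
power, then $L_q((d+1)(d+2),k,d)=sQ_s((d+1)^2)$ for all $q$ and $k$.
If $k=d-1$ and $d$ or $d+1$ is a large prime power, we find the exact
minimum at $(2-o(1))d$ consecutive lengths beyond the transition.
For large $d$, we also determine $\log L_q(n,k,d)$ within a factor
$O(\log d)$ at every length $n\ge d^2$.
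\end{abstract}

\section{Introduction}

\subsection{Reed--Solomon Repair at the Cut-Set Bound}

Suppose each node of a storage system holds one symbol of an $(n,k)$
maximum distance separable code over $\F_{q^\ell}$. By the cut-set
bound of Dimakis et al.~\cite{DGW}, restoring one node from $d$ helpers
requires a download of at least $d\ell/s$ symbols of $\F_q$, where
$s=d-k+1$. Call a Reed--Solomon (RS) code \emph{optimally repairable}
if, for every coordinate and every set of $d$ other coordinates, some
exact $\F_q$-linear repair scheme meets this bound. For
$3\le k<d<n$, let $L_q(n,k,d)$ be the least $\ell$ for which such a
code exists.

\subsection{Previous Results and the Region beyond the Transition}

Linear repair of RS codes was described in terms of the dual code by
Guruswami and Wootters~\cite{GW}, and the first optimally repairable
RS codes are due to Tamo, Ye, and Barg~\cite{TYB}. Exact values of
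$L_q$ were found by Li~\cite{Li} and by Fang, Qiu, Xia, and
Fu~\cite{FQXF}. They involve
\[
 Q_s(m)=\min\{u_1\cdots u_m:\ u_1,\dots,u_m\ge s
 \text{ pairwise coprime integers}\},\qquad Q_s(0)=1.
\]
Fang et al.\ proved $L_q(n,k,d)=sQ_s(n)$ for $n$ up to about $d^2/4$,
and used affine planes to show that longer codes can have smaller
degree. Li's main theorem~\cite[Theorem~16]{Li} extends the formula
to $n\le(1-\varepsilon)d^2$ for large $d$. The transition therefore
occurs at $(1+o(1))d^2$.

Neither paper determines the minimum at a length where the formula
fails. There, Li's theorem and puncturing give only
$\log L_q\ge(2-o(1))d^2\log d$, and the true value is posed as an open
problem in~\cite{Li}. Fang et al.\ conjectured that it always equals
the arithmetic minimum $s\Delta_s(n,d)$ defined in
Section~\ref{sec:prelim}.

\subsection{Related Work on Cover-Free Families}

A family of sets is $d$-cover-free if no member lies in the union of
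$d$ others. Erd\H os, Frankl, and F\"uredi~\cite{EFF} and
Chin~\cite{Chin} proved the optimality of Steiner systems among such
families with the same block size. Without a restriction on sizes,
Shangguan and Ge~\cite{SG} combined a count of private pairs with a
matching theorem. Huang and Liu~\cite{HL} compensated for a shortage
of private pairs by counting shared pairs, and brought in a theorem of
Stehl\'ik~\cite{St}. Hu and Zhang~\cite{HZ} derived a weighted covering
inequality from that theorem. We use all of these ideas, together
with the rounding at each point that underlies Johnson's
bound~\cite{Jo}.

Bounds for cover-free families do not directly give exact extension
degrees. The reduction in~\cite{Li} from codes to set systems spends
three helpers, which is too many for an exact result. Moreover, high
powers of small primes supply many ground points at little cost.

\subsection{Our Results}

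For an integer $r\ge d+1$, put
\[
 n_r=\left\lceil\frac{r(rd+1)}{d+1}\right\rceil .
\]
Our main result, Theorem~\ref{thm:lower}, gives an absolute constant
$c>0$ such that, for each $0<\varepsilon<1$, all $d\ge d_0(\varepsilon)$,
and all $q$ and $k$,
\begin{equation}\label{eq:intro}
 L_q(n_r+j,k,d)\ge sQ_s(rd+1)Q_s(j)
 \qquad\bigl(d+1\le r\le(1+c)d,\ \ 0\le j\le(2-\varepsilon)d\bigr).
\end{equation}
The constant $c$ is small, and we compute neither $c$ nor $d_0$.
Table~\ref{tab} places the consequences beside the earlier results.
Below, $\Pi_m$ is the product of the first $m$ primes.

\begin{table}[ht]
\centering\small
\caption{Results on $L=L_q(n,k,d)$ for all $q$ and $3\le k<d<n$.
Every row except the first assumes that $d$ is large.}\label{tab}
\begin{tabular}{lll}
\toprule
Source & Lengths & Conclusion\\
\midrule
\cite{FQXF} & $4(n+1)\le d(d+2)$ & $L=sQ_s(n)$\\
\cite{Li} & $n\le(1-\varepsilon)d^2$ & $L=sQ_s(n)$\\
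\cite{FQXF,Li} & $n\ge(1+\varepsilon)d^2$ & $L<sQ_s(n)$\\
Theorem~\ref{thm:exact} & $n=(d+1)(d+2)$, $d+1$ a prime power
 & $L=sQ_s((d+1)^2)$\\
Theorem~\ref{thm:asymp} & $(d+1)^2\le n\le(1+c)^2d^2$
 & $\log L=(2+o(1))d\sqrt n\log d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{Optimality of affine planes.} If $d+1$ is a large prime
power, then for all $q$ and $k$,
\[
 L_q(n,k,d)=sQ_s((d+1)^2)\qquad
 \bigl(0\le(d+1)(d+2)-n\le d/\log d\bigr).
\]
The affine-plane codes of~\cite{FQXF} thus have minimum degree at these
lengths.

\item \emph{Exact values on intervals.} Let $d\ge d_0(\varepsilon)$ and
$1\le j\le(2-\varepsilon)d$. Then
\begin{align*}
 L_q(d^2+d+1+j,\,d-1,\,d)&=2\,\Pi_{d^2+d+1}\,\Pi_j
   &&(d\text{ a prime power}),\\
 L_q(d^2+3d+2+j,\,d-1,\,d)&=2\,\Pi_{(d+1)^2}\,\Pi_j
   &&(d+1\text{ a prime power}).
\end{align*}
Analogous formulas hold for other $k$ when $j$ is at least the number
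of primes up to $s^2$. All of these values, and those in item~1, equal
$s\Delta_s(n,d)$ and are smaller than $sQ_s(n)$. They confirm the
conjecture of~\cite{FQXF} at lengths where the coprime-product formula
fails.

\item \emph{A square-root law.} For every large $d$, the leading term
of $\log L_q$ changes from $2n\log d$ below the transition to
$2d\sqrt n\log d$ on $(d+1)^2\le n\le(1+c)^2d^2$.

\item \emph{Longer codes.} For large $d$ and all $n\ge d^2$, a separate
short argument determines $\log L_q$ within a factor $O(\log d)$.
For fixed large $d$, it raises the coefficient of
$\log n\log\log n$ in the lower bound of~\cite{FQXF} from
$(d-3)/\log2$ to order $d^2/\log d$.
\end{enumerate}

To prove \eqref{eq:intro}, we keep only the sublines that contain a
majority of the evaluation set. This produces a set system without
spending any helper. We then count the pairs of ground points used by
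each evaluation point. A point either has many private pairs, or uses
many shared pairs. Establishing this alternative requires a stability
form of the Hu--Zhang inequality. The errors caused by repeated and
small primes are paid for by their contribution to the degree.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} states the results that we quote.
Section~\ref{sec:upper} gives the construction, and
Section~\ref{sec:stable} proves the stability inequality.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:values} derives the four results above, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We collect here the arithmetic, geometric, and combinatorial facts
needed later.

\subsection{Notation and Coprime Products}

Always $q$ is a prime power, $3\le k<d<n$, and $s=d-k+1$, so
$2\le s<d$. Logarithms are natural and $x_+=\max\{x,0\}$.
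We write $p_m$ for the $m$th prime, $\pi$ for the prime-counting
function, and $\ord_p$ for the exponent of a prime $p$. The prime number
theorem gives
\begin{equation}\label{eq:pnt}
 \log p_m=\log m+\log\log m+o(1),\qquad
 \log\Pi_m=m(\log m+\log\log m+O(1)).
\end{equation}
Let $a_p$ be the least integer with $p^{a_p}\ge s$. Since $a_p\le2$ for
$p\ge\sqrt d$ and $a_p=O(\log d)$ always,
\begin{equation}\label{eq:ap}
 \sum_{p\le d}a_p=O(d/\log d).
\end{equation}

\begin{lemma}\label{lem:Q}
For all $m,m'\ge0$,
\begin{equation}\label{eq:Q}
 p_{m+1}\le\frac{Q_s(m+1)}{Q_s(m)}\le p_{m+1+\pi(s)},\qquad
 Q_s(m+m')\ge Q_s(m)Q_s(m')\ge Q_s(m)\Pi_{m'}.
\end{equation}
If $m\ge1$, and $s=2$ or $m\ge\pi(s^2)$, then
$Q_s(m)=\prod_{p\le p_m}p^{a_p}$.
\end{lemma}
\begin{proof}
Some entry of a minimizing $(m+1)$-tuple has a prime factor at least
$p_{m+1}$. Deleting it gives the lower bound on the ratio, and hence
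$Q_s(m)\ge\Pi_m$. The upper bound is \cite[Lemma~9]{Li}. Splitting a
minimizing tuple in two gives $Q_s(m+m')\ge Q_s(m)Q_s(m')$.
For the stated $m$, it is shown in~\cite{FQXF} that
$Q_s(m)=\lcm(1,\dots,s-1)\Pi_m$, which is the last assertion.
\end{proof}

\subsection{Degree Tuples, Cross Ratios, and Sublines}

A tuple $(u_1,\dots,u_n)$ of positive integers is \emph{feasible} if
adjoining any entry to any $d$ others multiplies their least common
multiple by at least $s$. Let $\Delta_s(n,d)$ be the least value of
$\lcm(u_1,\dots,u_n)$ over feasible tuples. By~\cite{FQXF} or
\cite[Corollary~7]{Li},
\begin{equation}\label{eq:tuple}
 L_q(n,k,d)\le s\Delta_s(n,d).
\end{equation}
Puncturing shows that $L_q(n,k,d)$ is nondecreasing in $n$.

Let $A$ be the evaluation set of an optimally repairable code over
$\F_{q^\ell}$. For $C\subseteq A$ with $|C|\ge3$, let $t_C$ be the degree
over $\F_q$ of the field generated by the cross ratios of $C$, and put
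$t=t_A$. By \cite[Proposition~3]{FQXF} or \cite[Section~IV]{Li},
\begin{equation}\label{eq:field}
 st\mid\ell,\qquad t_{H\cup\{i\}}\ge s\,t_H
 \quad(i\in A,\ H\subseteq A\setminus\{i\},\ |H|=d).
\end{equation}

Sending three points to $0,\infty,1$ by a projectivity places $A$ in
the projective line over $\F_{q^t}$ and changes no $t_C$.
A \emph{level} is a pair $(p,l)$ with $p$ prime and $1\le l\le\ord_p t$.
Its field is the extension of $\F_q$ of degree $t/p^{\ord_pt-l+1}$.
A \emph{circle} of this level is the intersection of $A$ with a subline
over that field. We need two facts from
\cite[Lemmas~2 and~3 and Section~IV]{Li}.
\begin{itemize}
\item[(C1)] For $|C|\ge3$, we have $\ord_pt_C<l$ if and only if $C$ lies
in a circle of level $(p,l)$.
\item[(C2)] If circles of levels $(p,l)$ and $(p,l')$, with $l\le l'$,
share three points, then the second contains the first. In particular,
three points lie in at most one circle of each level.
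\end{itemize}

\subsection{Coverings and Matchings}

Let $\cH$ be a finite down-set, that is, a family closed under taking
subsets, with union $U$. Let $\kappa(\cH)$ be the least number of members
that cover $U$. For $U'\subseteq U$, write $\cH[U']$ for the members
contained in $U'$. The down-set is \emph{critical} if
$\kappa(\cH[U\setminus\{x\}])<\kappa(\cH)$ for all $x\in U$. It is
\emph{connected} if its two-element members form a connected graph
on $U$.

\begin{lemma}[Stehl\'ik~\cite{St}; see {\cite[Lemma~2.2]{HL}}]\label{lem:St}
A connected critical down-set satisfies $|U|\ge2\kappa(\cH)-1$.
\end{lemma}

\begin{lemma}[Hu and Zhang {\cite[Lemma~2.2]{HZ}}]\label{lem:HZ}
If a random member $S$ of $\cH$ contains each $x\in U$ with positive
probability, then $\kappa(\cH)^2\le\sum_{x\in U}1/\Pr(x\in S)$.
\end{lemma}

We also use the Tutte--Berge formula~\cite{LP} in the following form.
The least number of single vertices and edges that partition the vertex
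set of a graph $G$ equals
\begin{equation}\label{eq:TB}
 \max_{T}\ \sum_{C\text{ a component of }G-T}\lceil|C|/2\rceil,
\end{equation}
where $T$ ranges over all sets of vertices.

\section{Codes from Steiner Systems}\label{sec:upper}

This section supplies the upper bounds. A Steiner system $S(2,d+1,v)$
is a family of $(d+1)$-subsets of a $v$-set, called blocks, that contains
each pair exactly once. If $v=rd+1$, it has $n_r$ blocks. A projective
plane of order $d$ is the case $r=d+1$, and an affine plane of order
$d+1$ is the case $r=d+2$. The block entries below are those used
in~\cite{FQXF,Li}. We lengthen the code by reusing the smallest primes.

\begin{proposition}\label{prop:upper}
Let $r\ge d+1$ and $v=rd+1$, and suppose that an $S(2,d+1,v)$ exists.
Let $d-n_r<j\le v$. If $j\le0$, or $s=2$, or $j\ge\pi(s^2)$, then
$\Delta_s(n_r+j,d)\le Q_s(v)Q_s(j_+)$.
\end{proposition}
\begin{proof}
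Label the points by pairwise coprime integers $g_1,\dots,g_v\ge s$ with
product $Q_s(v)$. Give each block $B$ the entry $\prod_{x\in B}g_x$.
If $j\le0$, keep any $n_r+j$ of these entries. If $j>0$, then by
Lemma~\ref{lem:Q} we may take for $g_x$ the least power of $p_x$ that is
at least $s$, and then $g_1\cdots g_j=Q_s(j)$. In this case adjoin the
entries $g_1^2,\dots,g_j^2$. The least common multiple is at most
$Q_s(v)Q_s(j_+)$.

Fix a block $B$. Each other entry has a common factor with $g_x$ for at
most one $x\in B$. Hence any $d$ other entries are all coprime to some
$g_x$ with $x\in B$, and adjoining the entry of $B$ gains a factor at
least $g_x\ge s$. Adjoining $g_x^2$ also gains a factor at least $g_x$,
because the $p_x$-part of every other entry divides $g_x$. So the tuple
is feasible.
\end{proof}

\section{A Stable Covering Inequality}\label{sec:stable}

We show that near equality in Lemma~\ref{lem:HZ} forces a large
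independent set. For a down-set $\cH$ with union $U$, let $\alpha(\cH)$
be the largest size of a subset of $U$ that meets each member at most
once, and put
\[
 \nu(\cH)=\max\Bigl\{\sum_{x\in U}f_x:\ \sum_{x\in S}f_x^2\le1
 \text{ for all }S\in\cH\Bigr\}.
\]
Call a real vector $f$ \emph{admissible} if it satisfies these
constraints. The reduction to connected critical down-sets below
follows~\cite{HZ}. The additional gain comes from the second moment
in~\eqref{eq:moments}.

\begin{theorem}\label{thm:stable}
There is an absolute constant $\delta_0>0$ such that every finite
down-set satisfies
\begin{equation}\label{eq:stable}
 \nu\ge\kappa+\delta_0(\kappa-\alpha)\ge\kappa .
\end{equation}
\end{theorem}
\begin{proof}
Clearly $\alpha\le\kappa$, and we may assume $U\ne\varnothing$.
Let $f$ attain $\nu$. The program is convex and $0$ is strictly feasible,
so the Karush--Kuhn--Tucker conditions apply. They give
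$\lambda_S\ge0$ with $f_x\sum_{S\ni x}\lambda_S=1$ for every $x$, and
with $\sum_{x\in S}f_x^2=1$ whenever $\lambda_S>0$. Thus $f_x>0$ and
$\sum_S\lambda_S=\sum_xf_x=\nu$. Draw $S,S'$ independently with
probabilities $\lambda_S/\nu$. Then $\Pr(x\in S)=1/(\nu f_x)$, so
Lemma~\ref{lem:HZ} gives $\nu\ge\kappa$ for every down-set.

Put $\tau=\sum_{x\in S\cap S'}f_x^2\in[0,1]$. We have
\begin{equation}\label{eq:moments}
 \E\tau=\frac{|U|}{\nu^2},\qquad
 \E\tau^2\ge\E\sum_{x\in S\cap S'}f_x^4
 =\frac{\sum_xf_x^2}{\nu^2}\ge\frac1{|U|}.
\end{equation}
Fix $S$, and let $f'$ be admissible for $\cH[U\setminus S]$. By the
Cauchy--Schwarz inequality,
\[
 \sum_{x\notin S}f'_x=\nu\,\E_{S'}\sum_{x\in S'\setminus S}f_xf'_x
 \le\nu\,\E_{S'}\sqrt{1-\tau}.
\]
Averaging over $S$ gives
\begin{equation}\label{eq:remove}
 \E\,\nu(\cH[U\setminus S])\le\nu\,\E\sqrt{1-\tau}.
\end{equation}

Suppose that $\cH$ is connected and critical with $\kappa\ge2$. The left
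side of \eqref{eq:remove} is at least $\kappa-1>0$, whereas $\tau=1$ when
$S=S'$. So $\tau$ is not constant, and strict concavity gives
$(\kappa-1)^2<\nu^2-|U|$. Hence $|U|<\nu^2$, and $\nu>\kappa$ by
Lemma~\ref{lem:St}. Up to isomorphism, only finitely many such down-sets
have $\kappa\le20$ and $\nu\le\kappa+1$. We can therefore fix
$0<\delta_0\le0.01$ such that $\nu\ge(1+\delta_0)\kappa$ for all connected
critical down-sets with $2\le\kappa\le20$.

Now let $\cH$ satisfy $\nu+\delta_0\alpha<(1+\delta_0)\kappa$, with $|U|$
as small as possible. Deleting a point increases neither $\nu$ nor
$\alpha$, so $\cH$ is critical. All three parameters add over
components, so $\cH$ is connected. A single point is not a
counterexample, and hence $\kappa\ge21$. Since $\nu<1.01\kappa$,
Lemma~\ref{lem:St} gives $u:=|U|/\nu>1.9$. Insert
$\sqrt{1-\tau}\le1-\tau/2-\tau^2/8$ and \eqref{eq:moments} into
\eqref{eq:remove}. Some member $S$ then satisfies
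\[
 \nu(\cH[U\setminus S])\le\nu-\frac u2-\frac1{8u}\le\nu-1.01 .
\]
As $\kappa(\cH[U\setminus S])\ge\kappa-1$, this is a smaller
counterexample, a contradiction.
\end{proof}

\section{The Lower Bound beyond the Transition}\label{sec:lower}

This section proves the main theorem. We pass from the code to a set
system and estimate the cost of its ground set. We then bound the
number of evaluation points that the ground set can support.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For
every $0<\varepsilon<1$ there is $d_0(\varepsilon)$ such that, for all
$d\ge d_0(\varepsilon)$, all prime powers $q$, all $3\le k<d$, and all
integers $r,j$ with $d+1\le r\le(1+c)d$ and $0\le j\le(2-\varepsilon)d$,
\[
 L_q(n_r+j,k,d)\ge sQ_s(rd+1)Q_s(j_+).
\]
If $r\ge d+2$, the inequality also holds for $-d/\log d\le j<0$.
\end{theorem}

Put $\eta=10^{-5}$. Choose positive absolute constants
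$\gamma,\beta,\delta,c$ in this order, each sufficiently small in terms
of $\eta$, $\delta_0$, and its predecessors. Let $d$ be large in terms of
these constants and $\varepsilon$. A constant in $O(\cdot)$ depends on
$\gamma,\beta,\delta,c$ only when a subscript says so. All estimates are
uniform in $q,k,r,j$.

Write $v=rd+1$ and $n=n_r+j$. The hypotheses give
$v+j_+\le n\le1.01d^2$. By \eqref{eq:field}, it suffices to rule out an
optimally repairable code of length $n$ with
\begin{equation}\label{eq:contra}
 t<Q_s(v)Q_s(j_+).
\end{equation}
Fix such a code. Then $\log t=O(d^2\log d)$, so there are at most $d^3$
levels.

\subsection{From Circles to a Set System}

Call a circle \emph{large} if it has at least $n/2+2$ points, and
\emph{small} otherwise. Any two large circles share at least three
points. By (C2), each level has at most one large circle, and the large
circles of a fixed prime increase with the level. For $i\in A$, let
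$e_p(i)$ count the levels $(p,l)$ having a large circle that omits $i$.
A set of at least three points is \emph{generic} if it lies in no small
circle. Supersets of generic sets are generic.

\begin{lemma}\label{lem:generic}
\textup{(a)} If $H$ is generic and $i\notin H$, then
\[
 \ord_p\bigl(t_{H\cup\{i\}}/t_H\bigr)
 =\Bigl(e_p(i)-\max_{i'\in H}e_p(i')\Bigr)_+ .
\]
\textup{(b)} Given $g\ge\sqrt d$ disjoint subsets of $A$, each of size at
least $0.55n/g$, one can form a generic set by taking one point from
each.
\end{lemma}
\begin{proof}
(a) By (C1) and (C2), the left side counts the levels $(p,l)$ with a
circle that contains $H$ and omits $i$. Such a circle is large. In the
chain of large circles of $p$, exactly the first $e_p(i')$ omit $i'$.
This gives the formula.

(b) Fix the first three points. At most $d^3$ circles contain them.
Choose the other points independently and uniformly. By the inequality
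of arithmetic and geometric means, they all lie in a given small circle
with probability at most
\[
 \left(\frac{n/2+2}{(g-3)\cdot0.55n/g}\right)^{g-3}
 \le0.95^{\,g-3}<d^{-3}.
\]
A union bound completes the proof.
\end{proof}

We separate individual and residual factors as in~\cite{FQXF,Li}, but
for the numbers $e_p(i)$. Let $b_p$ be the second largest of the values
$e_p(i)$, $i\in A$, counted with multiplicity. Put
\[
 \sigma_i=\prod_pp^{(e_p(i)-b_p)_+},\qquad N=\prod_pp^{b_p},\qquad
 Z=\{i\in A:\sigma_i<s\},\qquad z=|Z|.
\]
The $\sigma_i$ are pairwise coprime, and $N\prod_i\sigma_i$ divides $t$
because $e_p(i)\le\ord_pt$. Hence
\begin{equation}\label{eq:split}
 t\ge N\,Q_s(n-z).
\end{equation}

Let $X$ consist of the $\lfloor cd^2\rfloor$ smallest primes with
$b_p\ge2$, or of all such primes if there are fewer. We define a set $V$
of \emph{sites}. Each site $x$ has a height function
$h_x:A\to\{0,\dots,b_x\}$.
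\begin{itemize}
\item A prime $p\in X$ is a single site, with $h_p(i)=\min\{e_p(i),b_p\}$.
\item Every other prime $p\mid N$ gives the sites $x=(p,l)$ for
$1\le l\le b_p$. Here $b_x=1$, and $h_x(i)=1$ exactly when $e_p(i)\ge l$.
\end{itemize}
A prime with $1<p^{b_p}<s$ gives exactly one site, since $X$ contains
every prime below $s$ with $b_p\ge2$. We call this prime and its site
\emph{weak}. Let $W$ be the set of weak sites, and call the sites of
$V_0=V\setminus(X\cup W)$ \emph{ordinary}. Give weak sites the weight
$\omega(x)=1/2$ and all others the weight $1$. Put
\[
 m=|V|,\qquad w=|W|\le\pi(d),\qquad \mu=\omega(V)=m-w/2 .
\]

For $i\in A$, let $B_i=\{x:h_x(i)\ge1\}$. For $x\in B_i$, let
\[
 Y_i(x)=\{i'\in A\setminus\{i\}:h_x(i')\ge h_x(i)\}.
\]
When $i$ is understood, we say that the points of $Y_i(x)$ \emph{cover}
$x$. Let $G_i$ be the graph on $B_i$ in which $x$ and $y$ are adjacent if
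some point covers both. A nonadjacent pair is \emph{private} to $i$.

\begin{lemma}\label{lem:sites}
\textup{(a)} Every $Y_i(x)$ is nonempty. A pair $\{x,y\}$ is private to
at most $\min\{b_x,b_y\}$ points.

\textup{(b)} Let $i\in Z$, and let $H\subseteq A\setminus\{i\}$ be generic
with $|H|\le d$. Then $H$ leaves some site of $B_i$ uncovered. If
$\sigma_i=1$, the uncovered set is not a single weak site.
\end{lemma}
\begin{proof}
(a) At least two points have height $b_x$ at $x$. If $\{x,y\}$ is private
to both $i$ and $i'$, then $h_x(i)\ne h_x(i')$. Otherwise the point with
the larger or equal height at $y$ would cover both sites for the other.
The same argument applies to $y$.

(b) Enlarge $H$ to $d$ points. If all sites of $B_i$ that come from $p$
are covered, then $\max_He_p\ge\min\{e_p(i),b_p\}$. By
Lemma~\ref{lem:generic}(a), the exponent of $p$ in $t_{H\cup\{i\}}/t_H$ is
then at most $\ord_p\sigma_i$. For every $p$ it is at most
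$\ord_p\sigma_i+b_p$. If the assertion failed, this ratio would be at
most $\sigma_i<s$, or at most $p^{b_p}<s$ for a weak prime $p$. Both
contradict \eqref{eq:field}.
\end{proof}

\subsection{The Cost of the Sites}

We measure the excess powers of the primes in $X$ by
\[
 \Gamma=\frac1{\log d}\sum_{p\in X}(b_p-a_p)_+\log p .
\]
Each prime $p>d$ in $X$ contributes more than $1$, so
\begin{equation}\label{eq:X}
 |X|\le2\Gamma\qquad\text{whenever }|X|\ge2\pi(d).
\end{equation}

\begin{lemma}\label{lem:cost}
We have $m\le(1+2c)d^2$ and
\begin{equation}\label{eq:cost}
 \log N\ge\log Q_s(m)-w\log d+\tfrac12\Gamma\log d .
\end{equation}
\end{lemma}
\begin{proof}
Let $m_1$ be the number of primes dividing $N$. The product of their
powers $p^{a_p}$ is at least $Q_s(m_1)$. A weak prime satisfies
$p^{a_p}<sp\le dp^{b_p}$. A prime outside $X$ with $b_p\ge2$ exceeds
$cd^2$ and has $a_p=1$. Therefore
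\[
 N\ge Q_s(m_1)\,d^{\Gamma-w}\,(cd^2)^{m-m_1}.
\]
This proves \eqref{eq:cost} if $m=m_1$. If $m>m_1$, then
$|X|=\lfloor cd^2\rfloor$, so $\Gamma\ge cd^2/3$ by \eqref{eq:X}. The
last display and $\log N=O(d^2\log d)$ give $m=O(d^2)$. By
\eqref{eq:pnt} and \eqref{eq:Q},
\[
 \log Q_s(m)\le\log Q_s(m_1)+(m-m_1)\log(cd^2)+O_c(d^2\log\log d).
\]
The error is at most $\frac12\Gamma\log d$, which proves \eqref{eq:cost}.
Finally, \eqref{eq:contra} and \eqref{eq:cost} give
$Q_s(m)/Q_s(v)\le d^{w}Q_s(j_+)=d^{O(d)}$. Hence $m\le v+O(d)$
by \eqref{eq:Q}.
\end{proof}

\subsection{Covering the Ordinary Sites}

Let $Z_0$ be the set of $i\in Z$ for which $B_i\cap X$ can be covered by
at most $3\sqrt c\,d$ points. Let $\cH_i$ be the down-set generated by
the sets $B_i\cap B_{i'}\cap V_0$ with $i'\ne i$. Its union is
$B_i\cap V_0$. The first part of the next proof uses an observation from
the proof of \cite[Theorem~21]{Li}: within a fixed set of points, one
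prime can single out at most one point.

\begin{lemma}\label{lem:Z0}
\textup{(a)} $|Z\setminus Z_0|\le d^{-1/3}\min\{m,2\Gamma\}$.

\textup{(b)} For $i\in Z_0$, we have $\kappa(\cH_i)\ge(1-4\sqrt c)d$.

\textup{(c)} If $\nu_0>\sqrt m$, then at most $m\nu_0/(\nu_0^2-m)$ points
$i\in Z_0$ satisfy $\nu(\cH_i)\ge\nu_0$.
\end{lemma}
\begin{proof}
(a) If $|X|\le3\sqrt c\,d$, then $Z_0=Z$. Assume otherwise, and consider
any $\lceil\sqrt{|X|}\rceil+1$ points of $Z$. For each $x\in X$, at most
one of them has $x\in B_i$ uncovered by the others. Hence for one of
them at most $\sqrt{|X|}$ sites of $B_i\cap X$ remain uncovered. Covering
these one at a time uses at most $2\sqrt{|X|}+1\le3\sqrt c\,d$ points in
all, so this point lies in $Z_0$. Thus
$|Z\setminus Z_0|\le\lceil\sqrt{|X|}\rceil\le d^{-1/3}|X|$. Now use
$|X|\le m$ and \eqref{eq:X}.

(b) Otherwise $B_i$ is covered by at most
$(1-\sqrt c)d+w\le d-\lceil\sqrt d\rceil$ points. Split
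$A\setminus\{i\}$ into $\lceil\sqrt d\rceil$ nearly equal parts, and add
the generic set given by Lemma~\ref{lem:generic}(b). This contradicts
Lemma~\ref{lem:sites}(b).

(c) Suppose there are $g$ such points, and that $g_x$ of them have
$x\in B_i$. For each of them choose an admissible $f\ge0$ on
$B_i\cap V_0$ with sum $\nu_0$. As $f_x\le1$, we have
$\sum_xf_x^2g_x\le\nu_0+g$. The Cauchy--Schwarz inequality gives
$\sum_{x\in B_i\cap V_0}1/g_x\ge\nu_0^2/(\nu_0+g)$. Summing over the $g$
points yields $m\ge g\nu_0^2/(\nu_0+g)$, which rearranges to the claim.
\end{proof}

Suppose that $m\le0.995d^2$. By Theorem~\ref{thm:stable} and part~(b),
part~(c) applies to all of $Z_0$ with $\nu_0=(1-4\sqrt c)d$. Together with
part~(a), it gives $z\le2md^{-1/3}$. Hence $N\ge2^m\ge d^{3z}$, and
\eqref{eq:split} and \eqref{eq:Q} give $t\ge Q_s(n)\ge Q_s(v)Q_s(j_+)$.
This contradicts \eqref{eq:contra}. From now on, therefore,
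\begin{equation}\label{eq:size}
 0.99d^2\le m-w\le\mu\le m\le(1+2c)d^2 .
\end{equation}

\subsection{Regular Points}

Fix $i\in Z_0$. Call $U\subseteq B_i$ \emph{coverable} if it can be
partitioned into at most $d$ single vertices and edges of $G_i$, where
one weak site may first be omitted if $\sigma_i=1$. The point $i$ is
\emph{regular} if some $U\subseteq B_i$ with $|U|\le1.01d$ is not
coverable. Let $\cG$ be the set of the other points of $Z_0$, which we
call \emph{irregular}.

\begin{lemma}\label{lem:regular}
For each regular $i$ there are a number $0\le\theta_i\le w/2$ and a set
$U_i\subseteq B_i$ of size at most $1.01d$, partitioned into parts with no
edge of $G_i$ between different parts, such that
\begin{equation}\label{eq:parts}
 \omega(U_i)\ge d+1-\theta_i+D_i/3 .
\end{equation}
Here $D_i$ is the number of non-weak sites in parts of size at least two.
Moreover, $D_i\le0.04d$, and summing over regular $i$ gives
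\begin{equation}\label{eq:theta}
 \sum_i\theta_i=O(wd/\log d),\qquad \sum_i|U_i\cap W|=O(d^2/\log d).
\end{equation}
\end{lemma}
\begin{proof}
Take a set $U$ that witnesses regularity. If $\sigma_i>1$, let
$G=G_i[U]$. The value of \eqref{eq:TB} is then at least $d+1$. If
$\sigma_i=1$, form $G$ by adding to $G_i[U]$ a vertex $*$ of weight zero,
adjacent exactly to the weak sites of $U$. The value of \eqref{eq:TB} is
then at least $d+2$. Indeed, from a partition with at most $d+1$ pieces
we could delete the piece containing $*$, and $U$ would be coverable.

Let $T$ attain \eqref{eq:TB}. Put $U_i=U\setminus T$, and take as parts
the components of $G-T$ with $*$ removed. Consider a component $C$ with
$g$ non-weak sites. The difference $\omega(C)-\lceil|C|/2\rceil$ is
\begin{itemize}
\item zero if $C$ is a single non-weak site;
\item at least $g/3$ if $C$ consists of $g\ge2$ non-weak sites;
\item at least $g/2-1/2$ if $C$ contains a weak site but not $*$;
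\item at least $g/2-1$ if $*\in C$.
\end{itemize}
Let $y$ be the number of parts that contain a weak site. If
$\sigma_i>1$, then \eqref{eq:parts} holds with $\theta_i=y/2$. If
$\sigma_i=1$ and $*\notin T$, all weak sites of $U_i$ lie in the component
of $*$, and it holds with $\theta_i=0$. If $*\in T$, it holds with
$\theta_i=(y/2-1)_+$. The bound on $D_i$ follows from \eqref{eq:parts}
and $w=o(d)$.

By coprimality, at most $\pi(s)$ points have $1<\sigma_i<s$. Any other
regular point has at least $\binom y2\ge\theta_i$ private pairs of weak
sites. By Lemma~\ref{lem:sites}(a),
\[
 \sum_i\theta_i\le w\pi(s)+w\sum_{x\in W}b_x .
\]
Also, a site of $U_i$ forms a private pair with each site in the other
parts, and there are at least $d/2$ of these. Hence
$\frac d2\sum_i|U_i\cap W|\le m\sum_{x\in W}b_x$. Weak primes have
$b_p<a_p$, so \eqref{eq:ap} gives both bounds in \eqref{eq:theta}.
\end{proof}

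Each $i\in Z_0$ will place a \emph{load} $\varphi_i(x)\ge0$ on each site.
Roughly, the load counts the pairs at $x$ that $i$ uses. For real
$y\ge0$ put
\[
 \langle y\rangle=y-d\lfloor y/d\rfloor,\qquad
 F(y)=y-\delta\langle y\rangle=(1-\delta)y+\delta d\lfloor y/d\rfloor .
\]
The function $F$ is increasing and superadditive, with
$(1-\delta)y\le F(y)\le y$ and $F(d)=d$. The \emph{score} of $i$ is
\[
 S_i=\sum_{x\notin W}F(\varphi_i(x))+\frac12\sum_{x\in W}\varphi_i(x).
\]

For regular $i$, the load vanishes outside $U_i$. For $x$ in a part $C$
of $U_i$, set
\begin{equation}\label{eq:load}
 \varphi_i(x)=\omega(U_i\setminus C)+\theta_i+w\,\mathbf 1_{x\in W}
 \le1.4d .
\end{equation}
By \eqref{eq:parts}, a non-weak site that is alone in its part has load
at least $d$. Any other part has weight at most $D_i+w/2$. So the other
$D_i$ non-weak sites have load at least $0.9d$, and weak sites have load
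at least $d-D_i$. Since $F(0.9d)\ge0.8d$,
\begin{equation}\label{eq:regscore}
 S_i\ge d\,\omega(U_i)-0.2dD_i-wD_i/2\ge d(d+1-\theta_i).
\end{equation}

\subsection{Irregular Points}

An ordinary site is \emph{light} if it lies in $B_i$ for at most $0.7d$
points $i\in A$. For distinct $x,y\in B_i$, put
\[
 \psi_i(x,y)=\frac1{1+|Y_i(x)\cap Y_i(y)|}.
\]
The next lemma is where we make a helper set generic without spending
additional helpers.

\begin{lemma}\label{lem:poor}
Let $i\in\cG$, and let $I\subseteq B_i\cap V_0$ be independent in $G_i$,
with $|I|\le d$. Call $x\in I$ \emph{poor} if it is not light and
$\sum_{y\in B_i\setminus I}\psi_i(x,y)\le\eta d$. Then fewer than $0.9d$
sites are poor.
\end{lemma}
\begin{proof}
Suppose not. Let $U$ consist of $I$ and all sites of $B_i\setminus I$ that
are nonadjacent to at least $d/10$ poor sites. A nonadjacent pair has
$\psi_i=1$, so $|U\setminus I|\le10\eta d$. Since $i$ is irregular, $U$ is
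coverable. Fix a partition that shows this. Each of its edges meets
$U\setminus I$, so at least $0.89d$ poor sites occur as single vertices.
Call these sites \emph{free}. For every other piece, choose one point
covering it. We will use each free site $x$ to choose one point of
$Y_i(x)$. The sets $Y_i(x)$, $x\in I$, are disjoint, so at most $0.26d$ of
them have more than $4d$ points.

Let $R$ be the set of sites of $B_i\setminus U$ not yet covered. While
$|R|>d/100$, take an unused free $x$ with $|Y_i(x)|\le4d$. By the
Cauchy--Schwarz inequality,
\[
 \sum_{y\in R}|Y_i(x)\cap Y_i(y)|\ge\frac{|R|^2}{\eta d}-|R|
 \ge\frac{|R|^2}{2\eta d}.
\]
Choose a point of $Y_i(x)$ that covers at least $|R|^2/(8\eta d^2)$ sites
of $R$. This either empties $R$ or raises $1/|R|$ by at least
$1/(8\eta d^2)$. The loop thus ends within $800\eta d+1\le d/100$ steps.
Each of the at most $d/100$ remaining sites is adjacent to all but $d/10$
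poor sites. Assign to it its own unused free neighbor, and choose a point
covering both.

There remain $g\ge0.85d$ unused free sites. They are not light, so each
has $|Y_i(x)|\ge0.69d\ge0.55n/g$. By Lemma~\ref{lem:generic}(b), their
points can be chosen to form a generic set. We have chosen at most $d$
points. They cover $B_i$, except possibly for one weak site when
$\sigma_i=1$. This contradicts Lemma~\ref{lem:sites}(b).
\end{proof}

For ordinary sites $x,y$, let $\deg(x,y)$ be the number of $i\in\cG$ with
$x,y\in B_i$. The load of $i\in\cG$ vanishes outside $B_i\cap V_0$. On
that set it is
\[
 \varphi_i(x)=
 \begin{cases}
 1.4d,&x\text{ light},\\[2pt]
 \sum_{y\in B_i\cap V_0,\ y\ne x}1/\deg(x,y),&\text{otherwise}.
 \end{cases}
\]
Note that $1/\deg(x,y)\ge\psi_i(x,y)$ in this sum.

\begin{lemma}\label{lem:irregular}
$\displaystyle\sum_{i\in\cG}S_i\ge d(d+1)\bigl(|\cG|-O(\gamma\Gamma)\bigr)$.
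\end{lemma}
\begin{proof}
Write $\Phi_i=\sum_x\varphi_i(x)$, so that $S_i\ge(1-\delta)\Phi_i$. Put
$\nu_0=(1+\beta)d$. We divide $\cG$ into three types.

\smallskip\noindent\emph{Type 1: $\nu(\cH_i)\ge\nu_0$.}
By Lemma~\ref{lem:Z0}(c) and \eqref{eq:size}, there are $O_\beta(d)$ such
points. We claim that $\Phi_i\ge(1+\beta)d^2$ if $|\cG|\le\delta d^2$.
Choose an admissible $f\ge0$ with sum $\nu_0$. For $x\in B_i\cap V_0$, let
$g_x$ count the $i'\in\cG\setminus\{i\}$ with $x\in B_{i'}$. Admissibility
gives
\[
 \sum_{y\ne x}f_y^2\deg(x,y)\le\nu_0+g_x,\qquad
 \sum_xf_x^2(\nu_0+g_x)\le\nu_0^2+|\cG|.
\]
By the first bound and the Cauchy--Schwarz inequality,
$\varphi_i(x)\ge(\nu_0-1)^2/(\nu_0+g_x)$. This also holds for light $x$.
The second bound now gives, in the same way,
\[
 \Phi_i\ge\frac{(\nu_0-1)^2\nu_0^2}{\nu_0^2+|\cG|}
 \ge\frac{(\nu_0-1)^2}{1+\delta}\ge(1+\beta)d^2 .
\]

For any other $i\in\cG$, Theorem~\ref{thm:stable} and
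Lemma~\ref{lem:Z0}(b) give
\[
 \alpha(\cH_i)\ge\Bigl(1-4\sqrt c-\frac{\beta+4\sqrt c}{\delta_0}\Bigr)d
 \ge(1-\gamma)d .
\]
Choose $I\subseteq B_i\cap V_0$ independent in $G_i$, of size
$\lceil(1-\gamma)d\rceil$. Each $x\in I$ has load at least $|I|-1$, and
$|I|(|I|-1)\ge(1-3\gamma)d^2$. By Lemma~\ref{lem:poor}, at least $0.08d$
sites of $I$ are not poor. Since $w\le\eta d/3$, each of them satisfies
at least one of the following:
\begin{itemize}
\item[(i)] $x$ is light, or
$\sum_{y\in(B_i\cap V_0)\setminus I}\psi_i(x,y)\ge\eta d/3$;
\item[(ii)] $\sum_{y\in B_i\cap X}\psi_i(x,y)\ge\eta d/3$.
\end{itemize}

\noindent\emph{Type 2: at least $0.04d$ sites of $I$ satisfy \textup{(i)}.}
These sites have load at least $|I|-1+\eta d/3$. Hence
$\Phi_i\ge(1-3\gamma+0.01\eta)d^2\ge(1+\beta)d^2$.

\smallskip\noindent\emph{Type 3: the remaining points.}
Let $g$ be their number. For each of them, at least $0.04d$ sites satisfy
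(ii). Fix $x\in V_0$ and $p\in X$, and sum $\psi_i(x,p)$ over all $i$ with
$x,p\in B_i$. The points of any one height at $p$ contribute at most $1$.
If the points are listed by decreasing height, the $l$th contributes at
most $1/l$. Thus the sum is at most $\min\{b_p,1+\log n\}$. Treating the
primes below and above $\sqrt d$ separately, we obtain
\[
 0.01\eta d^2g\le m\sum_{p\in X}\min\{b_p,1+\log n\}
 \le m\bigl(\sqrt d\,(1+\log n)+2|X|+2\Gamma\bigr).
\]
If $g>0$, then (ii) forces $|X|\ge\eta d/3$, and so $|X|\le2\Gamma$ by
\eqref{eq:X}. It follows that $g=O(\Gamma)$.

\smallskip
A point with $\Phi_i\ge(1+\beta)d^2$ has $S_i\ge(1+\beta/2)d(d+1)$, and a
point of type~3 has $S_i\ge(1+\beta/2-4\gamma)d(d+1)$. If
$|\cG|\le\delta d^2$, the lemma follows. If $|\cG|>\delta d^2$, discard the
points of type~1. The total score is still at least
\[
 d(d+1)\bigl((1+\beta/2)|\cG|-O_\beta(d)-4\gamma g\bigr)
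 \ge d(d+1)(|\cG|-4\gamma g).\qedhere
\]
\end{proof}

\subsection{The Counting Inequality}

We now compare the scores with the load that a site can carry. For
real $y\ge1$, define
\[
 J(y)=\frac{y(y-1)}{d(d+1)}-\frac\delta3\langle y-1\rangle .
\]
The second term retains a fixed fraction of the rounding loss in
Johnson's bound.

\begin{proposition}\label{prop:count}
There are real numbers $0\le\rho\le\xi$ such that
\[
 z\le J(\mu+\rho)+\xi,\qquad
 \xi=O\Bigl(\gamma\Gamma+\frac w{\log d}+\frac1{\log^2d}\Bigr).
\]
\end{proposition}
\begin{proof}
We first show that $\sum_{i\in Z_0}\varphi_i(x)\le\mu-1+\rho_x$ for every
site $x$, where
\[
 \rho_x=\sum_{y\ne x}(\min\{b_x,b_y\}-1)
 +\sum_{\substack{i\text{ regular}\\x\in U_i}}
   (\theta_i+w\mathbf 1_{x\in W})+\tfrac12\mathbf 1_{x\in W}\ge0 .
\]
A light site carries at most $0.7d\cdot1.4d\le\mu-1$, by \eqref{eq:size}.
Let $x$ be any other site. By Lemma~\ref{lem:sites}(a), a site $y\ne x$
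contributes at most $\omega(y)\min\{b_x,b_y\}$ in total to the terms
$\omega(U_i\setminus C)$ in \eqref{eq:load}. If $y$ contributes to the load
of an irregular point at $x$, then both sites are ordinary and the pair is
private to no regular point. Its total contribution is then $1$. Summing
over $y$ proves the claim.

Next we bound $\sum_x\rho_x$. Only pairs inside $X$ contribute to the first
term. Charge each such pair to its larger prime. By \eqref{eq:ap}, the
total is at most
\[
 2cd^2\sum_{p\in X,\ p>d}b_p+2\pi(d)\sum_{p\in X,\ p\le d}b_p
 \le4cd^2\Gamma+O\Bigl(d\Gamma+\frac{d^2}{\log^2d}\Bigr).
\]
The other terms sum to $O(wd^2/\log d)$ by \eqref{eq:theta}. Hence
\[
 \rho:=\frac4{d^2}\sum_x\rho_x
 =O\Bigl(c\Gamma+\frac w{\log d}+\frac1{\log^2d}\Bigr).
\]

At most $d^2/4$ sites have $\rho_x>\rho$, so at least $d^2/2$ non-weak
sites have $\rho_x\le\rho$. Since $F$ is increasing and superadditive,
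each of them contributes at most $F(\mu+\rho-1)$ to $\sum_iS_i$. Any site
contributes at most $\omega(x)(\mu+\rho-1)+\rho_x$. As
$\sum_x\rho_x\le\rho(\mu+\rho-1)$, we obtain
\[
 \sum_{i\in Z_0}S_i\le(\mu+\rho)(\mu+\rho-1)
   -\frac{\delta d^2}2\langle\mu+\rho-1\rangle
 \le d(d+1)J(\mu+\rho).
\]
On the other hand, \eqref{eq:theta}, \eqref{eq:regscore}, and
Lemmas~\ref{lem:Z0}(a) and~\ref{lem:irregular} give
\[
 \sum_{i\in Z_0}S_i\ge d(d+1)\bigl(z-O(\gamma\Gamma+w/\log d)\bigr).
\]
Take $\xi$ to be $\rho$ plus this last error term.
\end{proof}

\subsection{Completion of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=2\log d+\log\log d$. By \eqref{eq:pnt}, \eqref{eq:Q}, and
\eqref{eq:size},
\[
 \log Q_s(m)=\log Q_s(v)+(m-v)\Lambda+O(|m-v|).
\]
Substituting this and $m=\mu+w/2$ in \eqref{eq:cost} gives
\[
 \log N\ge\log Q_s(v)+(\mu-v)\Lambda-O(|\mu-v|)+M,\qquad
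 M=\tfrac13w\log\log d+\tfrac12\Gamma\log d .
\]
We claim that there are real numbers $\lambda\ge-0.02d^2$ and $\zeta\ge0$
with
\begin{align}
 \log N&\ge\log Q_s(v)+\lambda\Lambda-O(|\lambda|)+10\zeta\log d,
 \label{eq:finalN}\\
 z&\le J(v+\lambda)+\zeta+o(1).\label{eq:finalz}
\end{align}
If $M>0$, then $M\ge\frac12\log2$. Since $\gamma$ is small,
Proposition~\ref{prop:count} gives $\xi\log d\le M/20$, and we take
$\lambda=\mu+\rho-v$ and $\zeta=\xi$. If $M=0$, then $\mu$ is an integer
and $\xi=o(1)$, so $J(\mu+\rho)\le J(\mu)+o(1)$. We then take
$\lambda=\mu-v$ and $\zeta=0$.

Because $d$ divides $v-1$, inequality \eqref{eq:finalz} implies
\begin{equation}\label{eq:slope}
 z-n_r\le\lambda\,\frac{2v-1+\lambda}{d(d+1)}
 -\frac\delta3\langle v-1+\lambda\rangle+\zeta+o(1).
\end{equation}
We show that $NQ_s(n-z)\ge Q_s(v)Q_s(j_+)$. By \eqref{eq:split}, this
contradicts \eqref{eq:contra}.

\smallskip\noindent\emph{Case 1: $\lambda\ge0$.}
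Here \eqref{eq:finalN} gives $N\ge Q_s(v)d^{2\lambda+10\zeta}$. We are done
if $n-z\ge j_+$. Otherwise $y=z-n_r$ satisfies $1\le y\le j$, and
\[
 \log Q_s(j)-\log Q_s(n-z)\le y\log p_{3d}=(1+o(1))\,y\log d .
\]
If $\lambda\ge d$, then $y\le(2-\varepsilon)\lambda$. If $\lambda<d$, then
\eqref{eq:slope} gives $y\le(2+2c-\delta/3)\lambda+\zeta+o(1)$. As $y\ge1$,
this implies $y\le(1+o(1))((2-\delta/4)\lambda+\zeta)$. In both situations
the last display is at most $(2\lambda+10\zeta)\log d$, as required.

\smallskip\noindent\emph{Case 2: $\lambda=-u<0$.}
Put
\[
 y=\Bigl\lceil u\Bigl(2-\frac u{d^2}\Bigr)+\frac\delta3(d-u)_+\Bigr\rceil
 \ge\frac{\delta d}3 .
\]
Since $2v-1\ge2d(d+1)$, inequality \eqref{eq:slope} gives
$n-z\ge j_++y-(\zeta+d/\log d+2)$. By \eqref{eq:Q},
\[
 \log Q_s(n-z)\ge\log Q_s(j_+)+\log\Pi_y-3\zeta\log d-O(d).
\]
In view of \eqref{eq:finalN}, it remains to show that
$(\log\Pi_y-u\Lambda)/(u+d)$ tends to infinity with $d$. If $u>d^{4/3}$,
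then $y\ge1.9u$, and $\log\Pi_y\ge2.5u\log d$ by \eqref{eq:pnt}. This
suffices. If $u\le d^{4/3}$, then $2u\le y+d^{2/3}$, and \eqref{eq:pnt}
gives
\begin{align*}
 \log\Pi_y-u\Lambda
 &\ge y\bigl(\log d+\log\log d-O_\delta(1)\bigr)
  -(y+d^{2/3})\bigl(\log d+\tfrac12\log\log d\bigr)\\
 &\ge\tfrac13y\log\log d .
\end{align*}
This also suffices, since $u+d=O_\delta(y)$.
\end{proof}

\section{Exact Values and Longer Codes}\label{sec:values}

We now match the lower bound with constructions. Throughout this
section, $c$ and $d_0(\varepsilon)$ are as in Theorem~\ref{thm:lower}, and
all statements hold for every $q$ and every $3\le k<d$.

\subsection{Exact Values from Finite Planes}

\begin{theorem}\label{thm:exact}
Let $d,r,j$ satisfy the hypotheses of Theorem~\ref{thm:lower}, and suppose
that an $S(2,d+1,rd+1)$ exists. If $j\le0$, or $s=2$, or $j\ge\pi(s^2)$,
then
\[
 L_q(n_r+j,k,d)=s\Delta_s(n_r+j,d)=sQ_s(rd+1)Q_s(j_+).
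\]
This value is smaller than $sQ_s(n_r+j)$ unless $(r,j)=(d+1,0)$.
\end{theorem}
\begin{proof}
The equalities follow from Theorem~\ref{thm:lower}, \eqref{eq:tuple}, and
Proposition~\ref{prop:upper}. Put $v=rd+1$ and $n=n_r+j$. Outside the
excluded case, $n-v\ge\max\{1,j\}$, so \eqref{eq:Q} gives
$Q_s(n)/Q_s(v)\ge p_v^{\,n-v}>p_{3d}^{\,j_+}\ge Q_s(j_+)$.
\end{proof}

If $d+1$ is a prime power, take $r=d+2$, so that $rd+1=(d+1)^2$ and
$n_r=(d+1)(d+2)$. If $d$ is a prime power, take $r=d+1$, so that
$rd+1=n_r=d^2+d+1$. Since $Q_2(m)=\Pi_m$, this gives the exact formulas
stated in the introduction.

\subsection{The Square-Root Law}

\begin{theorem}\label{thm:asymp}
Let $d$ be sufficiently large and $(d+1)^2\le n\le(1+c)^2d^2$. Let $R$ be
the least prime greater than $\sqrt n$. Then
\[
 sQ_s\bigl(d\lfloor\sqrt n\rfloor+1\bigr)\le L_q(n,k,d)
 \le sQ_s\bigl((d+1)R\bigr).
\]
Consequently $\log L_q(n,k,d)=(2+o(1))d\sqrt n\log d$ as $d\to\infty$,
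uniformly in $q$, $k$, and these $n$.
\end{theorem}
\begin{proof}
For $r=\lfloor\sqrt n\rfloor$ we have $n_r\le r^2\le n$. The lower bound
follows from Theorem~\ref{thm:lower} with $j=0$ and puncturing. Li's
polynomial-graph bound \cite[Theorem~26]{Li} states that
$L_q(R^2,k,d)\le sQ_s((d+1)R)$ for every prime power $R\ge d+2$.
Puncturing gives the upper bound. Finally, $R=(1+o(1))\sqrt n$, and
$\log Q_s(m)=(2+o(1))m\log d$ for $d^2\le m\le2d^2$.
\end{proof}

\subsection{Longer Codes}

At larger lengths we no longer obtain the leading constant. The next
bound combines the three-point normalization of~\cite{FQXF,Li} with the
D'yachkov--Rykov bound~\cite{DR}. We use F\"uredi's form~\cite{Fu}: an
$a$-cover-free family on $m$ points has at most $a+\binom mh$ members,
where $h=\lceil(m-a)/\binom{a+1}2\rceil$.

\begin{theorem}\label{thm:long}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently
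large $d$ and all $n\ge d^2$,
\[
 \frac{c_1}{\log d}\le
 \frac{\log L_q(n,k,d)}{d^2\log n\,\log(d\log n)}\le c_2 .
\]
\end{theorem}
\begin{proof}
The upper bound is the standard one. Choose $n$ random subsets of a set
of size $m=\lceil3(d+1)^2\log n\rceil$, including each element with
probability $1/(d+1)$. They fail to be $d$-cover-free with probability at
most $n^{d+1}\exp(-m/(e(d+1)))<1$. Labeling the elements by coprime
integers, as in Proposition~\ref{prop:upper}, gives a feasible tuple.
Hence $L_q\le sQ_s(m)=\exp(O(m\log m))$.

For $n\le d^6$, the lower bound follows by puncturing to length
$\lfloor d^2/2\rfloor$ and applying \cite[Theorem~16]{Li}. Let $n>d^6$, and
take an optimally repairable code. We may assume
$\log_2t\le(d\log n)^3$. Send three evaluation points to $0,\infty,1$, and
let $u_i$ be the degrees of the other $n-3$ points over $\F_q$. If $C$
contains the three reference points, then $t_C$ is the least common
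multiple of its degrees $u_i$ \cite[Lemma~2]{Li}. So each $u_i$ divides
$t$, and by \eqref{eq:field} none divides the least common multiple of
$d-3$ others.

Put $y=(d\log n)^{1/4}$. If $\log n\le d$, then $y\le\sqrt d$. For each
prime $p\le y$, set aside an index that maximizes $\ord_pu_i$, and include
it in every helper set. If $\log n>d$, then $y\le\sqrt{\log n}$. The vector
$(\ord_pu_i)_{p\le y}$ then takes at most $(1+\log_2t)^y\le\sqrt n/2$
values, and we keep only the indices with its most frequent value. In both
cases at least $\sqrt n$ indices remain. Their sets
$\{(p,l):p>y,\ l\ge1,\ p^l\mid u_i\}$ form a
$\lfloor d/2\rfloor$-cover-free family on $m\le\log t/\log y$ points.

Apply F\"uredi's bound with $a=\lfloor d/2\rfloor$. Since $\sqrt n>d^3$, we
must have $h\ge2$, so $h=\Theta(m/d^2)$. From $\binom mh\le(em/h)^h$ we get
$\log n=O(m\log d/d^2)$. Together with $\log\ell\ge\log t\ge m\log y$, this
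proves the lower bound.
\end{proof}

When $q$ is prime, allowing arbitrary deterministic helper maps does not
change the minimum degree \cite[Corollary~28]{Li}. For prime $q$,
Theorems~\ref{thm:lower} and \ref{thm:exact}--\ref{thm:long} therefore hold
for nonlinear repair as well.

\section{Conclusion}\label{sec:conclusion}

For large $d$, we determined the leading term of $\log L_q(n,k,d)$ for
$(d+1)^2\le n\le(1+c)^2d^2$. When $d$ or $d+1$ is a large prime power, we
also obtained exact minima at lengths where the coprime-product formula
fails. Each of these minima is attained by a degree tuple, as
conjectured in~\cite{FQXF}.

The conjecture remains open in general. We do not know how far the
square-root law extends, since our proof gives only a small constant $c$.
For $s\ge3$ and $0<j<\pi(s^2)$, the lower bound of
Theorem~\ref{thm:lower} holds, but we have not shown that it is attained.
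For very long codes, Theorem~\ref{thm:long} leaves a factor of $\log d$,
inherited from the known bounds on cover-free families.

\end{document}
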